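# The Price of Confidence: Failing Rarely Means Tolerating Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Repetition and voting reduce a procedure's failure probability to $\delta$, but multiply its sample size by $\log(1/\delta)$. Some problems admit far cheaper confidence, and the methods that provide it tend also to be robust. We identify the form of robustness that is responsible. For every statistical task that admits voting, the minimax error exponent exists and equals the largest radius of Kullback–Leibler shift under which the task remains solvable. The equivalence preserves polynomial running time. Its main ingredient is a concentration inequality for U-statistics: a procedure that uses $m$ observations and tolerates shifts of radius $\rho$ reaches confidence $1-\delta$ with $O(m\sqrt{\log(1/\delta)}+\log(1/\delta)/\rho)$ observations, and the square root is optimal. We then ask whether efficient learners under random label noise can match the additive dependence on $\log(1/\delta)$ of empirical risk minimization. Assuming that noisy parities are hard to learn, they cannot, even for halfspaces, and for parities with low noise, repetition is optimal up to logarithmic factors.

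*Keywords:* Confidence amplification, Error exponents, Robust statistics, U-statistics, Classification noise

## 1 Introduction

Learning theory often treats confidence as an afterthought, since a procedure that succeeds three times in four can always be repeated. Repetition can be very wasteful, however. Empirical risk minimization over a class of VC dimension $d$ reaches constant accuracy with $O(d+\log(1/\delta))$ examples, whereas repetition uses order $d\log(1/\delta)$. Improvements on repetition for heavy-tailed mean estimation [22, 28] and identity testing [15] each needed an argument specific to the problem.

In mean estimation, the same algorithms provide both high confidence and tolerance of outliers [16, 23]. Cherapanamjeri and Lee [10] ask whether these two requirements are algorithmically equivalent in general. They show that tolerating adversarial contamination implies high confidence, and they give an obstruction to the converse. This leaves open which form of robustness, if any, is equivalent to high confidence.

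To make the question precise, define a *task* to be a family $\mathcal P$ of distributions on a measurable space $\mathcal Z$, together with a set $G(P)$ of correct answers for each $P\in\mathcal P$. Procedures may be randomized, and we assume that their failure events are measurable. We write $D(Q\|P)$ for the Kullback–Leibler divergence, $Q^m\phi$ for the mean of $\phi$ on $m$ independent draws from $Q$, and $L=\log(1/\delta)$.

**Definition 1.** A procedure is *$\rho$-robust* if, for every $P\in\mathcal P$ and every $Q$ with $D(Q\|P)\le\rho$, its answer on an i.i.d. sample from $Q$ belongs to $G(P)$ with probability at least $3/4$.

The distribution $Q$ need not belong to $\mathcal P$, and it is fixed before sampling. We have two aims. The first is to prove that $\rho$-robustness is equivalent to failure probability $e^{-\rho n}$ on $n$ unshifted observations, with the exact constant in the exponent (Section 2). The second is to show that confidence can carry a computational cost in classification with purely random label noise (Section 3).

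### 1.1 Background: confidence by repetition

A task *admits voting* if some rule maps every finite list of answers to one answer, which is correct whenever more than half of the list is correct. Majority is such a rule for testing, and the median is one for estimating a real parameter. In a general metric space there is a similar rule that triples the error [31].

The classical amplifier [19, 31] runs an $m$-sample procedure on $R\asymp L$ disjoint blocks and votes, so it uses $mR$ observations. Our amplifier makes the same number of calls but lets the blocks overlap. The difficulty lies in controlling the resulting dependence.

### 1.2 Related work

The closest result is that of Cherapanamjeri and Lee [10]: a deterministic estimator that tolerates adaptive replacement of a constant fraction of its input fails with exponentially small probability. Their theorem needs no additional data, but its hypothesis is stronger than high confidence requires. Blanc and Valiant [3] show that subsampling turns oblivious robustness into adaptive robustness, with an overhead that in general depends on the size of the domain. We share two tools with them, subsampling and correlation rounding. The latter goes back to [2, 32], and Jain, Koehler and Risteski [24] use it to prove mean-field approximations. In our version, the divergence of a tilted measure pays for the rounding, so the domain never enters.

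Divergence balls govern the classical theory of error exponents [1, 21], and they give optimal exponential guarantees in data-driven optimization [34]. Large deviation principles for U-statistics are also known [18]. These limit theorems fix the kernel and the distribution, whereas we need uniformity in both. The distinction matters because on infinite spaces the exponent of a composite test can be smaller than every pairwise exponent [30]. For mean estimation, Minsker [29] shows that overlapping blocks give the median of means a sharp constant.

Halfspaces are efficiently learnable under random classification noise [4] and, to error near the noise bound, under Massart noise [14]. They are believed to be hard under adversarial label noise [12, 33]. The information–computation tradeoffs known for random noise concern accuracy [13], and we know of none that concerns confidence. Cherapanamjeri et al. [9] raise the possibility of such a tradeoff in covariance estimation and give evidence for a restricted family of algorithms. Georgiev and Hopkins [25] derive tradeoffs of this kind for private estimators by showing that they must be robust.

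### 1.3 Two motivating examples

**Example 1 (A fragile procedure).** Consider learning a parity on $\{0,1\}^d$ when each label flips with probability $1/d$. A block of $O(d)$ examples is noiseless with constant probability, and Gaussian elimination then succeeds. Raising the noise rate to $\log^2 d/d$ is a shift of divergence only $\widetilde O(1/d)$, yet no efficient method is known to survive it. We will see that repetition is nearly optimal here.

**Example 2 (A robust procedure).** Consider deciding whether $P$ is uniform on $[0,1]$ or uniform on an unknown set of $k$ points. Looking for a repeated value among $O(\sqrt k)$ observations solves this task. It still does so under any shift of finite divergence, since such a shift can neither create atoms nor enlarge a support. Here confidence costs a factor of only $\sqrt L$.

## 2 Confidence and robustness

### 2.1 Achieving confidence with overlapping subsamples

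We use subsample aggregation [7].

> **Algorithm 1: Subsample and vote**
>
> **Input:** observations $Z_1,\dots,Z_n$; a procedure $A$ that uses $m\le n$ observations; an integer $R$.
>
> **Do:** independently $R$ times, choose $m$ distinct indices uniformly at random, in random order, and run $A$ on those observations with fresh randomness.
>
> **Return:** the vote of the $R$ answers.

Fix $P$, and let $\phi(z_1,\dots,z_m)$ be the probability that $A$ answers incorrectly when given these points in random order. Conditional on the data, the $R$ calls fail independently, each with probability
$$U_n(\phi)=\binom nm^{-1}\sum_{B\subset[n],\,|B|=m}\phi(Z_B).$$
The next proposition bounds the exponential moments of this U-statistic in terms of i.i.d. shifts alone.

**Proposition 1.** *Let $\phi:\mathcal Z^m\to[0,1]$ be symmetric, and let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. For every $\lambda\ge0$ and every integer $J\ge1$ with $2Jm\le n$,*
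$$\log\mathbb E e^{\lambda U_n(\phi)}\le\sup_{Q:\,D(Q\|P)<\infty}\big\{\lambda Q^m\phi-(n-2Jm)D(Q\|P)\big\}+\frac{\lambda^2}{8J^2}.$$

The proof is in Appendix A.1. It leads to our main inequality, which we prove in Appendix A.2.

**Theorem 1.** *Let $\phi:\mathcal Z^m\to[0,1]$ be symmetric, let $\rho>0$, and suppose that $Q^m\phi\le\beta$ whenever $D(Q\|P)\le\rho$. Let $s\in(0,1)$.*

*(a) For every $n\ge m$,*
$$P^n\big(U_n(\phi)\ge\beta+s\big)\le\exp\Big(-\min\Big\{\frac{s\rho n}4,\ 2s^2\Big\lfloor\frac n{4m}\Big\rfloor^2\Big\}\Big).$$

*(b) For every $\theta\in(0,1)$ and $n\ge5400(m+m^2\rho)/(\theta^5s^4)$,*
$$P^n\big(U_n(\phi)\ge\beta+s\big)\le e^{-(1-\theta)\rho n}.$$

Hoeffding's inequality for U-statistics [20] has exponent $2s^2\lfloor n/m\rfloor$. Robustness thus squares the effective number of blocks, until the exponent reaches order $\rho n$.

For a $\rho$-robust procedure, take $\beta=1/4$ and $s=1/8$. When $U_n(\phi)<3/8$, the chance that at least half of the calls fail is at most $e^{-R/32}$, by Hoeffding's inequality for independent variables. This proves the following corollary.

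**Corollary 1.** *Let $A$ be a $\rho$-robust procedure with sample size $m$ for a task that admits voting. If $n\ge\max\{4m\lceil\sqrt R\rceil,\ R/\rho\}$, then Algorithm 1 fails with probability at most $2e^{-R/32}$ under every $P\in\mathcal P$. If $n$ satisfies the condition of Theorem 1(b) with $s=1/8$, it fails with probability at most $e^{-(1-\theta)\rho n}+e^{-R/32}$.*

### 2.2 Recovering robustness from confidence

Data processing reduces the probability of an event under a divergence constraint to a calculation with two Bernoulli laws. This step is classical, and Cauchois et al. [8] give its exact form for $f$-divergence balls. We need only the following consequence. Write $\mathrm{kl}(q\|p)$ for the divergence between Bernoulli laws.

**Lemma 1.** *If $\phi:\mathcal Z^n\to[0,1]$ satisfies $P^n\phi\le\delta$, where $0<\delta<1$, then*
$$Q^n\phi\le\frac{nD(Q\|P)+\log2}{L}.$$

Indeed, with $q=Q^n\phi$, we have $nD(Q\|P)\ge\mathrm{kl}(q\|P^n\phi)\ge qL-\log2$.

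Lemma 1 loses a constant factor in the radius. The usual way to recover it is the law of large numbers for the log-likelihood ratio, but that law does not hold uniformly over a divergence ball. Each shift can violate it at only a few scales of $n$, however, so we choose the scale at random.

**Theorem 2.** *Let $\rho>0$ and $\theta\in(0,1)$, and let $n_1,\dots,n_J$ satisfy $n_{j+1}\ge2n_j$. Suppose that $\phi_j:\mathcal Z^{n_j}\to[0,1]$ satisfies $P^{n_j}\phi_j\le e^{-(1+2\theta)\rho n_j}$ for each $j$. Then every $Q$ with $D(Q\|P)\le\rho$ satisfies*
$$\frac1J\sum_{j=1}^JQ^{n_j}\phi_j\le\frac{11}{\theta J}+\frac4{\theta^2\rho n_1}.$$

We prove this in Appendix A.3. Suppose that we have procedures with these failure probabilities for all $P\in\mathcal P$. Running a uniformly chosen one is then $\rho$-robust as soon as
$$J\ge88/\theta\qquad\text{and}\qquad n_1\ge32/(\theta^2\rho).\tag{1}$$

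### 2.3 Characterizing the cost of confidence

Let $\delta_n$ be the minimax failure probability with $n$ observations, and let $n(\delta)\ge1$ be the least sample size at which some procedure fails with probability at most $\delta$ throughout $\mathcal P$. Let $m(\rho)\ge1$ be the least sample size of a $\rho$-robust procedure. Either sample size is infinite if no such procedure exists. Define the *robustness radius*
$$\rho^\star=\sup\{\rho>0:m(\rho)<\infty\},\qquad\sup\emptyset=0.$$

**Theorem 3.** *For every task that admits voting, the following limit exists in $[0,\infty]$ and satisfies*
$$\lim_{n\to\infty}\frac1n\log\frac1{\delta_n}=\rho^\star.\tag{2}$$
*Moreover, for a universal constant $C$ and every $\delta\le2^{-8}$,*
$$\frac19\inf_{\rho>0}\Big\{m(\rho)+\frac L\rho\Big\}\le n(\delta)\le C\inf_{\rho>0}\Big\{m(\rho)\sqrt L+\frac L\rho\Big\}.\tag{3}$$

The theorem assumes no convexity, compactness or domination of $\mathcal P$. We do not know of an earlier proof that the limit exists in this generality, even for tests between two composite hypotheses. Both reductions are efficient, so the characterization also holds for polynomial time.

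**Corollary 2.** *Consider tasks indexed by $d$ that admit polynomial-time voting. Let $\rho=\rho(d)$ be efficiently computable, with $\rho$ and $1/\rho$ polynomially bounded. The following are equivalent.*

*(i) For every fixed $c\in(0,1)$, some procedure running in time $\mathrm{poly}(d,n)$ fails with probability at most $e^{-c\rho n}$ for all $n$ above a polynomial in $d$.*

*(ii) For every fixed $c\in(0,1)$, some procedure running in time $\mathrm{poly}(d)$ is $c\rho$-robust.*

Finally, no amplifier can improve the factor $\sqrt L$ in (3).

**Proposition 2.** *In Example 2, $m(\rho)\le2\sqrt k+2$ for every finite $\rho$, whereas for $\delta<1/2$,*
$$n(\delta)\ge\min\Big\{\frac k2,\sqrt{k\log\frac1{2\delta}}\Big\}.$$

Appendices A.4 and A.5 contain the proofs of these three results.

## 3 The computational cost of confidence under label noise

We now consider random classification noise. An example $X$ has an arbitrary unknown distribution, and its label $c(X)$ flips independently with known probability $\eta<1/2$. A learner succeeds if it outputs a circuit $h$ with $\Pr(h(X)\ne c(X))\le1/10$. When $\eta$ is bounded away from $1/2$ and the class has VC dimension $O(d)$, uniform convergence shows that empirical risk minimization needs only $O(d+L)$ examples.

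A divergence ball around this model contains distributions whose labels are adversarial on a small region. By Lemma 1, a sufficiently confident learner must handle them too.

### 3.1 Lower bounds for efficient learners

We model a learner as a randomized circuit of size at most $d^C$. As $C$ varies, this covers every polynomial-time algorithm run with $n,L\le\mathrm{poly}(d)$.

In the problem $\mathrm{LPN}(k,\nu)$, one receives independent pairs $(z,\langle u,z\rangle\oplus e)$, where $z$ is uniform on $\{0,1\}^k$, the inner product is taken modulo two, and $e$ is Bernoulli$(\nu)$. A circuit *solves* the problem if it recovers every secret $u$ with probability at least $1/3$.

**Assumption 1.** For fixed $\eta\in(0,1/2)$ and $a\in(1/2,1)$, and all large $k$, no circuit of size $2^{k^a}$ solves $\mathrm{LPN}(k,\eta)$.

The best known running time is $2^{O(k/\log k)}$ [5], which is consistent with the assumption for every $a<1$.

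**Theorem 4.** *Let Assumption 1 hold, and fix $C$ and $0<b<2-1/a$. For all large $d$ and all $\delta\le1/16$, every learner of size $d^C$ for halfspaces on $\{0,1\}^d$, with noise rate $\eta$ and failure probability at most $\delta$, uses*
$$n\ge\exp\big((\log d)^b\big)\log\frac1\delta$$
*examples. This remains true for halfspaces with normalized margin at least $d^{-O(1)}$.*

The proof, in Appendix B.1, uses the approximation of a parity by a low-degree polynomial that underlies Daniely's hardness theorem [12].

Consequently, no polynomial-time learner has sample complexity $\mathrm{poly}(d)+\mathrm{polylog}(d)\,L$. At $\delta=2^{-d}$, where $O(d)$ examples suffice statistically, no such learner manages with $d\,\mathrm{polylog}(d)$. The bound also applies to Massart learners, whose model includes random noise.

For Example 1 we can determine the cost up to logarithmic factors.

**Assumption 2.** For a given sequence $\nu=\nu(d)\in[2/d,1/2)$, every $C$ and all large $d$, no circuit of size $d^C$ solves $\mathrm{LPN}(d,\nu)$.

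This assumption is used in cryptography with $\nu$ as small as $\log^2d/d$ [6].

**Theorem 5.** *Parities on $\{0,1\}^d$ with noise rate $1/d$, for $d\ge4$ and $\delta\le1/16$, are learnable from $O(d+L)$ examples, and in polynomial time from $O(dL)$ examples. Under Assumption 2, for every $C$ and all large $d$, every learner of size $d^C$ needs*
$$n\ge\frac L{4\nu\log(\nu d)}.$$

Appendix B.2 gives the proof. With $\nu=\log^2d/d$, the lower bound is $dL/(8\log^2d\,\log\log d)$. Thus a problem can have a sample-optimal efficient learner at constant confidence while requiring nearly the full cost of repetition at high confidence.

### 3.2 Cheaper confidence for halfspaces with a margin

For halfspaces with a margin, part of the cost of repetition is avoidable. Suppose that $\|X\|_2\le1$, that a unit vector $w^\star$ satisfies $|\langle w^\star,X\rangle|\ge\gamma$ almost surely, and that $Y\in\{\pm1\}$ satisfies the Massart condition
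$$\Pr\big(Y\ne\operatorname{sign}\langle w^\star,X\rangle\mid X\big)\le\eta.$$
The best efficient bounds we know for error $\eta+O(\varepsilon)$ use $\widetilde O(L/(\gamma^2\varepsilon^2))$ examples [11, 17]. Adding a little slack to the update of Chandrasekaran et al. [11] reduces the coefficient of $L$ by a factor of $1/\gamma$.

**Theorem 6.** *For $0<\varepsilon\le1/2-\eta$, a polynomial-time learner returns, with probability at least $1-\delta$, a halfspace whose probability of disagreeing with $Y$ is at most $\eta+4\varepsilon$. It uses*
$$O\Big(\frac1{\varepsilon^2}\Big(\frac1{\gamma^2}+\frac L\gamma+\log\frac1\varepsilon\Big)\Big)$$
*examples.*

We prove this in Appendix B.3. By Theorem 4, under Assumption 1 the factor $1/\gamma$ multiplying $L$ cannot be replaced by any power of $\log(1/\gamma)$.

## 4 Discussion and conclusions

Theorem 3 turns a question about exponentially rare failures into a question about typical behavior under i.i.d. shifts. To build a confident procedure, it is enough to analyze a shifted model at constant confidence. To rule one out, it is enough to find a hard distribution at small divergence from the model.

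The equivalence is unconditional, while the lower bounds of Section 3 rest on the stated hardness assumptions. For halfspaces, a gap remains between the subpolynomial factor in Theorem 4 and the polynomial factors that algorithms achieve. It would also be useful to know which tasks attain the lower bound in (3), since Example 2 shows that some attain the upper bound.

## Appendix A. Proofs of results on confidence and robustness

### A.1 Proof of Proposition 1

Let $\mu$ be the probability measure whose density with respect to $P^n$ is proportional to $e^{\lambda U_n(\phi)}$. It is exchangeable, and
$$\log\mathbb E_{P^n}e^{\lambda U_n(\phi)}=\lambda\mathbb E_\mu U_n(\phi)-D(\mu\|P^n).\tag{4}$$
The density is bounded above and away from zero. Hence conditional laws can be defined by ratios of marginal densities, and all divergences below are finite.

For $0\le k<n$, let $Q_k$ be the conditional law under $\mu$ of $Z_{k+1}$ given $Z_1,\dots,Z_k$. Let $q_k=dQ_k/dP$, and put
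$$a_k=\mathbb E_\mu D(Q_k\|P)=\mathbb E_\mu\log q_k(Z_{k+1})\ge0.$$
The chain rule gives $D(\mu\|P^n)=\sum_{k<n}a_k$. For $k\le l<n$, exchangeability gives $\mathbb E_\mu\log q_k(Z_{l+1})=a_k$. Therefore
$$a_l-a_k=\mathbb E_\mu\log\frac{q_l(Z_{l+1})}{q_k(Z_{l+1})}=\mathbb E_\mu D(Q_l\|Q_k)\ge0.\tag{5}$$

Set $a=a_{Jm}$, which is defined because $Jm\le n/2$. By telescoping, some $k\in\{0,m,\dots,(J-1)m\}$ satisfies $a_{k+m}-a_k\le a/J$. Let $M_k$ be the conditional law of $(Z_{k+1},\dots,Z_{k+m})$ given $Z_1,\dots,Z_k$. By the chain rule and (5),
$$\mathbb E_\mu D(M_k\|Q_k^m)=\sum_{l=k}^{k+m-1}(a_l-a_k)\le\frac{ma}J.$$
Exchangeability, Pinsker's inequality and Jensen's inequality now yield
$$\mathbb E_\mu U_n(\phi)=\mathbb E_\mu M_k\phi\le\mathbb E_\mu Q_k^m\phi+\sqrt{\frac{ma}{2J}}.$$
Since $(a_l)$ is nonnegative and nondecreasing, we also have
$$D(\mu\|P^n)\ge(n-Jm)a\ge(n-2Jm)a_k+Jma.$$
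Substituting these two bounds shows that (4) is at most
$$\mathbb E_\mu\big[\lambda Q_k^m\phi-(n-2Jm)D(Q_k\|P)\big]+\lambda\sqrt{\frac{ma}{2J}}-Jma.$$
The expectation is at most the supremum in the proposition. The maximum of the last two terms over $a\ge0$ is $\lambda^2/(8J^2)$. ∎

### A.2 Proof of Theorem 1

Let $0\le\lambda\le(n-2Jm)\rho$. The expression inside the supremum in Proposition 1 is at most $\lambda\beta$ when $D(Q\|P)\le\rho$, and at most zero otherwise. Markov's inequality therefore gives, for every $t$,
$$P^n\big(U_n(\phi)\ge t\big)\le\exp\Big(-\lambda(t-\beta)+\frac{\lambda^2}{8J^2}\Big).\tag{6}$$

**Part (a).** Take $J=\lfloor n/(4m)\rfloor$. The claim is trivial if $J=0$. Otherwise $n-2Jm\ge n/2$, so we may take $\lambda=\min\{\rho n/2,\ 4J^2s\}$ and $t=\beta+s$. The exponent in (6) is then at most $-\lambda s/2$, which is the claimed bound.

**Part (b).** We replace $\phi$ by a kernel for which the gap $t-\beta$ in (6) is close to one. Put $K=\lceil9/(\theta s^2)\rceil$ and $M=Km$, so that $M\le10m/(\theta s^2)$. The assumption on $n$ implies
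$$n\ge6M/\theta\qquad\text{and}\qquad n\ge54M^2\rho/\theta^3.\tag{7}$$

Given $M$ points, split them uniformly at random into $K$ blocks of size $m$. Let $\psi$ be the probability that the average of $\phi$ over these blocks is at least $\beta+s/2$. This is a symmetric kernel with values in $[0,1]$. If $D(Q\|P)\le\rho$, the blocks are independent under $Q^M$, and Chebyshev's inequality gives
$$Q^M\psi\le\frac1{Ks^2}.\tag{8}$$

Next fix a data set with $U_n(\phi)\ge\beta+s$, and choose $K$ disjoint $m$-subsets of $[n]$ uniformly at random. Any two of them form a uniform edge of the Kneser graph on the $m$-subsets of $[n]$. For $n>2m$, the adjacency eigenvalues of this graph are $(-1)^j\binom{n-m-j}{m-j}$ for $0\le j\le m$, and the eigenspace for $j=0$ consists of the constant functions [27]. After division by the degree, the other eigenvalues have absolute value at most $m/(n-m)$.

The average of $\phi$ over the $K$ subsets thus has mean $U_n(\phi)$ and variance at most
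$$\frac14\Big(\frac1K+\frac m{n-m}\Big)\le\frac1{2K}.$$
Applying Chebyshev's inequality again, we find that
$$U_n(\phi)\ge\beta+s\quad\Longrightarrow\quad U_n(\psi)\ge1-\frac2{Ks^2}.\tag{9}$$

Now apply (6) to $\psi$, with $J=\lfloor\theta n/(6M)\rfloor$ and $\lambda=(1-\theta/3)\rho n$. These choices are admissible because $J\ge1$ and $2JM\le\theta n/3$. Moreover, $J\ge\theta n/(12M)$, so (7) gives
$$\frac\lambda{8J^2}\le\frac{18M^2\rho}{\theta^2n}\le\frac\theta3.$$
Since $3/(Ks^2)\le\theta/3$, statements (6), (8) and (9) imply
$$P^n\big(U_n(\phi)\ge\beta+s\big)\le e^{-\lambda(1-2\theta/3)}\le e^{-(1-\theta)\rho n}.\qquad∎$$

### A.3 Proof of Theorem 2

Let $\Lambda=\log(dQ/dP)$ and $h(x)=x-1+e^{-x}\ge0$. Because $\mathbb E_Qe^{-\Lambda}\le1$, we have $\mathbb E_Qh(\Lambda)\le\rho$.

The ratio $h(x)/x^2=\int_0^1(1-v)e^{-vx}\,dv$ is decreasing, so $h(x)\ge x^2/e$ for $x\le1$. Convexity and $h(0)=0$ give $h(x)\ge x/e$ for $x\ge1$. Hence
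$$\mathbb E_Q[\Lambda^2;\Lambda\le1]\le e\rho,\qquad\mathbb E_Q[\Lambda;\Lambda>1]\le e\rho.\tag{10}$$

Put $t_j=\theta\rho n_j$ and $S_j=\sum_{i\le n_j}\Lambda(Z_i)$. Changing measure on the event $\{S_j\le n_j\rho+t_j\}$ gives
$$Q^{n_j}\phi_j\le e^{-t_j}+Q^{n_j}(S_j>n_j\rho+t_j).$$
The truncated variable $\Lambda\mathbf 1\{\Lambda\le t_j\}$ has mean at most $\rho$. A union bound, Chebyshev's inequality and (10) therefore bound the last probability by
$$n_jQ(\Lambda>t_j)+\frac{n_j}{t_j^2}\mathbb E_Q[\Lambda^2;\Lambda\le t_j]\le\frac e{\theta^2\rho n_j}+\frac1{\theta\rho}\mathbb E_Q\Big[\min\Big\{t_j,\frac{\Lambda^2}{t_j}\Big\};\Lambda>1\Big].$$

Because $t_{j+1}\ge2t_j$, summing two geometric series shows that $\sum_j\min\{t_j,x^2/t_j\}\le4x$ for all $x>0$. By (10), the final terms in the display thus sum to at most $4e/\theta\le11/\theta$. Finally, $e^{-t_j}\le1/(\theta^2\rho n_1)$ and $e+1<4$. Averaging over $j$ completes the proof. ∎

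### A.4 Proofs of Theorem 3 and Corollary 2

If $0<\rho<\rho^\star$, then $m(\rho)$ is finite. Corollary 1 with $R=\lceil32\rho n\rceil$ gives $\delta_n\le2e^{-(1-\theta)\rho n}$ for every $\theta\in(0,1)$ and all large $n$. Thus the lower limit in (2) is at least $\rho^\star$.

Conversely, let $\rho>0$ be smaller than the upper limit. For some $\theta\in(0,1)$ and infinitely many $n$, there is a procedure that fails with probability at most $e^{-(1+2\theta)\rho n}$. Among these sample sizes choose $n_1,\dots,n_J$ satisfying (1) and $n_{j+1}\ge2n_j$. Theorem 2 gives $m(\rho)\le n_J$, so $\rho\le\rho^\star$. This proves (2).

The upper bound in (3) is Corollary 1 with $R=\lceil32\log(2/\delta)\rceil$. For the lower bound, suppose that $n=n(\delta)$ is finite and put $\rho=L/(8n)$. By Lemma 1, a procedure attaining $n(\delta)$ fails under shifts of radius $\rho$ with probability at most $1/8+(\log2)/L\le1/4$. Hence $m(\rho)+L/\rho\le9n$.

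For Corollary 2, first assume (ii). Given $c$, choose $c'<1$ and $\theta>0$ with $(1-\theta)c'>c$. Run Algorithm 1 on a $c'\rho$-robust procedure with $R=\lceil32\rho n\rceil$. For $n$ above a polynomial in $d$, it fails with probability at most $2e^{-(1-\theta)c'\rho n}\le e^{-c\rho n}$.

Now assume (i). Given $c$, choose $\theta\in(0,1)$ with $(1+2\theta)c<1$. Apply Theorem 2 with radius $c\rho$ and $n_j=2^{j-1}n_1$. Condition (1) holds with $J$ constant and $n_1$ polynomial in $d$, which gives (ii). ∎

### A.5 Proof of Proposition 2

If $D(Q\|P)$ is finite, then $Q\ll P$. In the continuous case, repeated values therefore have probability zero. In the discrete case, $Q$ is supported on at most $k$ points. By Maclaurin's inequality, the chance of no repetition in $m$ draws is then largest for the uniform law, where it is at most $e^{-m(m-1)/(2k)}$. Taking $m=\lceil2\sqrt k\rceil+1$ makes this smaller than $1/4$.

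For the lower bound, let $n\le k/2$, and draw the $k$ support points independently and uniformly from $[0,1]$. The sample uses distinct support points with probability
$$\prod_{i<n}(1-i/k)\ge e^{-n^2/k}.$$
Conditional on this event, and averaged over the support, the sample is i.i.d. uniform on $[0,1]$. A procedure with failure probability at most $\delta$ then answers "continuous" with probability at least $1/2$. Hence $\delta\ge e^{-n^2/k}/2$, which rearranges to the claim. ∎

## Appendix B. Proofs of results on label noise

We use one standard observation twice. If a circuit $f$ agrees with the parity $\langle u,z\rangle$ on at least $7/8$ of $\{0,1\}^k$, then $f(z)\oplus f(z\oplus e_i)=u_i$ with probability at least $3/4$ for uniform $z$. Majority votes over $O(\log k)$ trials for each coordinate thus recover $u$ with probability at least $9/10$.

### B.1 Proof of Theorem 4

Choose $\kappa\in(1/a,2-b)$ and set
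$$t=\log d,\qquad k=\lceil t^\kappa\rceil,\qquad r=\lfloor t/\log(k+1)\rfloor.$$
For large $d$, we have $1\le r\le k$. There are at most $(k+1)^r\le d$ monomials $\prod_{i\in T}z_i$ with $|T|\le r$. Let $\Phi(z)\in\{0,1\}^d$ list their values, padded with zeros.

**The halfspace.** Fix a secret $u$ of Hamming weight $|u|$, and let $W=\sum_iu_iz_i$ be the integer sum. Choose $r+1$ consecutive integers that include all integers within $r/2$ of $|u|/2$. Let $p$ be the polynomial of degree at most $r$ that equals $w\bmod2$ at each of these integers $w$.

Since $p(W)$ is a linear function of $\Phi(z)$, there is a halfspace $c$ with $c(\Phi(z))=\mathbf 1\{p(W)>1/2\}$. By Hoeffding's inequality, it differs from the parity with probability
$$\tau\le2e^{-r^2/(2k)}=\exp\big(-t^{2-\kappa-o(1)}\big).$$

**The shift.** Let $P$ be the law of $\Phi(z)$, for uniform $z$, labeled by $c$ with noise rate $\eta$. Let $Q$ be the law obtained by applying $\Phi$ to an example from $\mathrm{LPN}(k,\eta)$. The marginals agree, and the label laws differ only on a set of mass $\tau$. For large $d$,
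$$D(Q\|P)=\tau\,\mathrm{kl}(1-\eta\|\eta)\le\tau\log\frac1\eta\le\frac14e^{-t^b}.$$

**The reduction.** Suppose that the learner uses $n<e^{t^b}L$ examples. Lemma 1 and $L\ge4\log2$ show that, on examples from $Q$, it outputs a hypothesis $h$ that is correct for $P$ with probability at least $1/2$. For such $h$, the function $h\circ\Phi$ differs from the parity with probability at most $1/10+\tau\le1/8$.

We therefore recover $u$ with probability at least $9/20$. The resulting circuit does not depend on $u$ and has size $d^{O(1)}=e^{O(t)}$. This is less than $2^{k^a}$ for large $d$, because $\kappa a>1$, contradicting Assumption 1.

**The margin.** The polynomial $p$ takes integer values at $r+1$ consecutive integers, and hence at all integers. Thus $|p(W)-1/2|\ge1/2$ everywhere. Lagrange's formula gives $|p(w)|\le(r+1)(2k)^r$ for $0\le w\le k$.

By inclusion–exclusion, each multilinear coefficient of $p(W)$ is at most $2^r$ times this bound, and so is $d^{O(1)}$. The threshold can be absorbed into the constant monomial, and $\|\Phi(z)\|_2\le\sqrt d$. The normalized margin is therefore at least $d^{-O(1)}$. ∎

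### B.2 Proof of Theorem 5

There are $2^d$ parities. Hoeffding's inequality and a union bound therefore give the bound $O(d+L)$ for empirical risk minimization.

For the efficient bound, consider a block of $16d$ examples. It is noiseless with probability $(1-1/d)^{16d}\ge4^{-16}$. Conditional on this event, every consistent parity has error at most $1/20$, except with probability at most $2^d(19/20)^{16d}\le0.9$. Gaussian elimination on $O(L)$ separate blocks thus produces a candidate of error at most $1/20$ with probability at least $1-\delta/2$. A further $O(L)$ examples suffice to select a candidate of error at most $1/10$, with the same probability.

For the lower bound, let $P$ and $Q$ have the uniform marginal and the same parity, with noise rates $1/d$ and $\nu$ respectively. Then
$$D(Q\|P)=\mathrm{kl}(\nu\|1/d)\le\nu\log(\nu d).$$
If $n<L/(4\nu\log(\nu d))$, Lemma 1 shows that the learner succeeds on examples from $Q$ with probability at least $1/2$. The observation at the start of this appendix then solves $\mathrm{LPN}(d,\nu)$ in polynomial size, contradicting Assumption 2. ∎

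### B.3 Proof of Theorem 6

Put $\ell=\log(3/\delta)$ and $T=\lceil\max\{\gamma^{-2},\ell/\gamma\}/\varepsilon^2\rceil$, and take $\operatorname{sign}0=1$. Starting from $w_1=0$, use a fresh example at each step to form
$$\sigma_t=\operatorname{sign}\langle w_t,X_t\rangle,\qquad\xi_t=1-2\eta-2\varepsilon-\sigma_tY_t,\qquad g_t=\frac{\xi_t\sigma_tX_t}{|\langle w_t,X_t\rangle|+\gamma}.$$
Let $w_{t+1}$ be the projection of $w_t-\alpha g_t$ onto the unit ball, where $\alpha=\gamma/(2\sqrt T)$. Since $\|g_t\|_2\le2/\gamma$, telescoping $\|w_t-w^\star\|_2^2$ as in online gradient descent [26] gives
$$\sum_{t\le T}\langle g_t,w_t-w^\star\rangle\le\frac1{2\alpha}+\frac{2\alpha T}{\gamma^2}=\frac{2\sqrt T}\gamma.\tag{11}$$
Each summand equals $\xi_t(1-r_t)$, where
$$r_t=\frac{\gamma+\sigma_t\langle w^\star,X_t\rangle}{|\langle w_t,X_t\rangle|+\gamma},\qquad|r_t|\le\frac2\gamma.$$

Condition on the past and on $X_t$. If $\sigma_t=\operatorname{sign}\langle w^\star,X_t\rangle$, then $r_t\ge0$ and $\mathbb E\xi_t\le-2\varepsilon$. Otherwise the margin condition gives $r_t\le0$, and $\mathbb E\xi_t\ge1-2\eta\ge2\varepsilon$. In either case, $\xi_tr_t$ has conditional mean at most $-2\varepsilon|r_t|$ and lies in an interval of length $2|r_t|$.

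With $\lambda=2\varepsilon\gamma$, Hoeffding's lemma therefore bounds its conditional moment generating function by
$$\exp\big(-2\lambda\varepsilon|r_t|+\lambda^2r_t^2/2\big)\le1.$$
Hence $\sum_t\xi_tr_t\le\ell/(2\varepsilon\gamma)$ with probability at least $1-\delta/3$.

Write $\mathrm{err}(w)=\Pr(Y\ne\operatorname{sign}\langle w,X\rangle)$. Conditional on the past alone, $\xi_t$ has mean $2(\mathrm{err}(w_t)-\eta-\varepsilon)$. By the Azuma–Hoeffding inequality, the sum of these means is at most $\sum_t\xi_t+\sqrt{2T\ell}$ with probability at least $1-\delta/3$. Combining the two events with (11) gives
$$\min_{t\le T}\mathrm{err}(w_t)\le\eta+\varepsilon+\frac1{\gamma\sqrt T}+\frac\ell{4\varepsilon\gamma T}+\sqrt{\frac\ell{2T}}\le\eta+3\varepsilon.$$
Finally, $O(\varepsilon^{-2}\log(T/\delta))$ fresh examples select an iterate within $\varepsilon$ of the best, with probability at least $1-\delta/3$. Adding the two sample sizes gives the stated bound. ∎
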